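# Clifford Measurement Ensembles and Universal Lower Bounds for the Tensor Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. proved that $O(\delta^{-2}r(n_1+n_2)n_3)$ sub-Gaussian measurements give the tensor Restricted Isometry Property (t-RIP) with constant $\delta$ at tubal rank $r$. We study how many of these measurements an arbitrary linear map can save. Put $\lambda=\delta^{-2}(1+\sqrt{1-\delta^2})^2$, $J=\lfloor n_3/2\rfloor+1$ and $D=rn_3-J$. For tall frontal slices, ensembles with i.i.d. entries need $\lambda(D+J)n_1$ measurements to leading order. From anticommuting matrices we construct ensembles that need only $(\lambda D+J)n_1$ when the slices are tall enough. At tubal rank one this saves at least half of the measurements as $\delta\to0$. Conversely, when $\delta\to0$ and $r/n_2=o(\delta^2)$, every linear map needs $(1-o(1))Dn_1/\delta^2$ measurements. If also $r\to\infty$, every linear map needs $(4-o(1))Dn_1/\delta^2$, and the constant 4 is sharp. The sub-Gaussian bound, capped at the ambient dimension, is order optimal in all parameters unless $r=1$ and $n_3\le2$, where it is not.

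## 1 Introduction

In low-tubal-rank tensor recovery, an unknown $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ is observed through a linear map $\mathfrak M$ with values in $\mathbb R^m$. Uniform recovery guarantees [2] are stated in terms of the tensor restricted isometry constant $\delta_r$, the least number such that
$$
(1-\delta_r)\|\mathcal X\|_F^2\le\|\mathfrak M(\mathcal X)\|_2^2\le(1+\delta_r)\|\mathcal X\|_F^2
$$
whenever $\mathcal X$ has tubal rank at most $r$.

Zhang, Wang, Hou, Wang and Huang [1] showed that a sub-Gaussian ensemble has $\delta_r\le\delta$ with high probability once
$$
m\ge C\delta^{-2}r(n_1+n_2+1)n_3. \tag{1}
$$
They call (1) order optimal, by comparison with the degrees of freedom. That comparison says nothing about the factor $C\delta^{-2}$. The factor matters, because the recovery condition of [2] requires $\delta$ of order $1/n_3$.

Several earlier results bear on this question. In the 1920s, Radon and Hurwitz [6] used anticommuting matrices to construct norm-preserving bilinear maps. These are exact isometries on very tall real matrices of rank one. In the 1970s, Lemmens and Seidel [7] and Welch [8] obtained trace bounds for packings of subspaces and lines; see also [9]. The same argument gives the lower bound $cs/\delta^2$ for $s$-sparse vectors when $m$ is well below the ambient dimension [10, Chapter 6]. In 2011, Candès and Plan [5] proved the matrix case of (1) and compared it with a dimension count. In 2018, Lu et al. [4] proved recovery of a fixed tensor from $O(r(n_1+n_2)n_3)$ Gaussian measurements. Further bounds for arbitrary matrices concern sparse vectors [11] or the first four moments of random subframes [12]. To our knowledge, no sharp leading constant was known for arbitrary low-rank restricted isometries. Nor was the saving of Hurwitz and Radon known to extend beyond real rank one.

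Our contributions are as follows.

- We construct ensembles that use fewer measurements than every i.i.d. ensemble, for every $r$, $n_3$ and $\delta$, when the frontal slices are tall enough. For small $\delta$, the condition $n_1\ge Cn_2^2$ suffices (Theorem 1).
- We show that the count $D=rn_3-\lfloor n_3/2\rfloor-1$ in this construction also governs a lower bound for every linear map (Theorem 2).
- We prove a lower bound of Alon–Boppana type [13] for every linear map, with no assumption of tightness or incoherence. It has the sharp constant 4 as the rank grows (Theorem 3).

Section 2 fixes notation, and Section 3 collects probabilistic tools. Section 4 states and proves the main results. Section 5 evaluates the savings, and Section 6 lists what remains open.

## 2 Notations and preliminaries

After transposing if necessary, we assume $n_1\ge n_2\ge r\ge1$. Throughout, $0<\delta<1$.

| Symbol | Meaning |
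|---|---|
| $N$ | $n_1n_2n_3$ |
| $J$ | $\lfloor n_3/2\rfloor+1$ |
| $D$ | $rn_3-J$ |
| $\lambda$ | $\delta^{-2}(1+\sqrt{1-\delta^2})^2$, which lies between $\delta^{-2}$ and $4\delta^{-2}$ |
| $\tau$ | trace divided by the size of the matrix |
| $\lvert v\rvert$, $\lVert A\rVert$ | Euclidean norm, operator norm |
| $\preceq$ | positive semidefinite order |

**Definition 1 (Tubal rank [3, 4]).** Apply the discrete Fourier transform along the third dimension of $\mathcal X$. The tubal rank is the largest rank of a frontal slice of the result. Equivalently, it is the number of nonzero singular tubes in the t-SVD.

The Fourier slices of a real tensor are real at frequencies $0$ and $n_3/2$, and otherwise come in conjugate pairs. Keeping one slice from each pair and rescaling gives a real linear isometry
$$
\mathbb R^{n_1\times n_2\times n_3}\cong\bigoplus_{j=1}^{J}\mathbb F_j^{\,n_1\times n_2},\qquad \mathbb F_j\in\{\mathbb R,\mathbb C\}. \tag{2}
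$$
A tensor has tubal rank at most $r$ exactly when each component has rank at most $r$. Put $\beta_j=\dim_{\mathbb R}\mathbb F_j$ and $q_j=\beta_jr$. Then
$$
\sum_j\beta_j=n_3,\qquad \sum_j(q_j-1)=D. \tag{3}
$$

**Definition 2 (Minimal number of measurements).** We write $m^*$ for the least $m$ such that some linear map into $\mathbb R^m$ has $\delta_r\le\delta$.

Tensors supported on $r$ lateral slices have tubal rank at most $r$. Hence $rn_1n_3\le m^*\le N$.

**Remark 1.** Suppose $a\le\|\mathfrak M(\mathcal X)\|_2\le b$ on unit tensors of tubal rank at most $r$, with $a>0$. Then a multiple of $\mathfrak M$ has $\delta_r\le\delta$ provided that
$$
\frac ba\le\sqrt{\frac{1+\delta}{1-\delta}}=\frac{\sqrt\lambda+1}{\sqrt\lambda-1}. \tag{4}
$$
For the best $a$ and $b$, this condition is also necessary.

We use two facts from matrix analysis [14]. First, inversion is operator convex on positive definite matrices. Second, Weyl's majorant theorem states that the singular values and eigenvalues of a square matrix satisfy $\sum_i f(\sigma_i)\ge\sum_i f(|\lambda_i|)$, whenever $f$ is continuous on $[0,\infty)$ and $t\mapsto f(e^t)$ is convex and increasing.

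## 3 Probabilistic tools

**Lemma 1 (Gordon [15]).** Let $\mathbb W$ be a subset of the unit sphere of $\mathbb R^N$ with Gaussian width $w$. Let $G$ be an $m\times N$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$,
$$
\big|\,|Gx|-\sqrt m\,\big|\le w+t+1\qquad\text{for all }x\in\mathbb W.
$$

**Lemma 2 (Marchenko–Pastur; see [16]).** Let $G$ be an $m\times d$ matrix with i.i.d. entries from a fixed law of mean zero and variance one. Suppose $d\to\infty$ and $d/m\to y\in(0,1]$. Then the empirical spectral law of $G^TG/m$ converges in probability to a law with support $[(1-\sqrt y)^2,(1+\sqrt y)^2]$.

A free semicircular family can be realized as $s_i=\ell_i+\ell_i^*$, where the $\ell_i$ are the creation operators on full Fock space. They satisfy $\ell_i^*\ell_i=1$ and $\ell_i^*\ell_{i'}=0$ for $i\ne i'$.

**Lemma 3 (Bandeira, Boedihardjo and van Handel [17, Theorem 2.1]).** Let $A_0,A_1,\dots$ be finitely many self-adjoint $p\times p$ matrices. Put $P=A_0+\sum_ig_iA_i$, with independent standard Gaussian $g_i$, and $P_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$. Define
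$$
\sigma(P)^2=\Big\|\sum_{i\ge1}A_i^2\Big\|,\qquad v(P)=\sup_{|h|=1}\Big\|\sum_{i\ge1}h_iA_i\Big\|_F .
$$
With probability at least $1-e^{-u^2}$, every eigenvalue of $P$ lies within
$$
C\big(\sqrt{v(P)\sigma(P)}\,(\log p)^{3/4}+v(P)u\big)
$$
of the spectrum of $P_{\rm free}$, where $C$ is universal.

The first two lemmas give the standard benchmark for the ensembles of [1].

**Proposition 1.** Fix $\varepsilon\in(0,1)$.

1. If $n_2/n_1\to0$ and $m\ge(1+\varepsilon)\lambda rn_1n_3$, then a multiple of the Gaussian ensemble has $\delta_r\le\delta$ with probability tending to one, uniformly in $r,n_3,\delta$.
2. Fix $r,n_3,\delta$ and an entry law of mean zero and variance one. If $n_1\to\infty$ and $m\le(1-\varepsilon)\lambda rn_1n_3$, then with probability tending to one no multiple of the i.i.d. ensemble has $\delta_r\le\delta$.

*Proof.* Let $Z_j$ be the components in (2) of a standard Gaussian tensor. The unit tensors of tubal rank at most $r$ have width $w$ with $w^2\le r\sum_j\mathbb E\|Z_j\|^2$. For a complex component, $\|Z'+\mathrm iZ''\|\le\sqrt2\,\|[Z',Z'']\|$. The usual bound for real Gaussian matrices therefore gives $w^2\le rn_3(\sqrt{n_1}+3\sqrt{n_2})^2$. Part 1 follows from Lemma 1 with $t=n_1^{1/4}$ and from (4).

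For part 2, restrict the ensemble to $r$ lateral slices. This gives an $m\times rn_1n_3$ matrix with i.i.d. entries, which has a kernel if $m<rn_1n_3$. Otherwise, along a subsequence, $rn_1n_3/m\to y\in(1/\lambda,1]$. Then Lemma 2 contradicts (4). ∎

## 4 Main results

We first build the measurement ensembles and prove a criterion for their isometry constants.

**Definition 3 (Seed).** A seed of size $p$ is a linear map $g$ from $\mathbb R^{n_2}$ to the real symmetric $p\times p$ matrices such that $\tau(g(v)^2)=|v|^2$ and $\|g(v)\|\le3|v|$ for all $v$.

**Lemma 4 (Exact and approximate Clifford seeds).**

1. There is a seed of size $2^{n_2}$ with $g(v)^2=|v|^2I$.
2. For each $\xi\in(0,1)$ and integer $k\ge1$, there is a seed of size at most $(C_\xi n_2)^k$ with
$$
\tau\big(g(u)^2g(v)^2\big)\le(1+\xi)|u|^2|v|^2+\langle u,v\rangle^2/k\qquad\text{for all }u,v. \tag{5}
$$

*Proof.* The Jordan–Wigner matrices
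$$
\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-i)},\qquad 1\le i\le k,
$$
are symmetric, square to $I$, and anticommute. Taking $k=n_2$ and $g(v)=\sum_iv_i\gamma_i$ gives part 1, which is classical.

For part 2, we begin with $k=1$. Let $W_1,\dots,W_{n_2}$ be independent $p\times p$ GOE matrices with off-diagonal variance $1/p$, and put $s(v)=\sum_av_aW_a$. For unit $u,v$, the law of $(s(u),s(v))$ depends only on $p$ and $\langle u,v\rangle$. By the standard limit theorems for Wigner matrices [20], the quantities
$$
\|s(v)\|,\qquad \tau(s(v)^2),\qquad \tau(s(u)^2s(v)^2)
$$
converge in probability to $2$, $1$ and $1+\langle u,v\rangle^2$, uniformly in $u,v$. By Gaussian concentration, a deviation larger than $\zeta$ has probability at most $C_\zeta e^{-c_\zeta p}$. For the traces, concentration is applied on the set where both norms are at most 3, on which they are Lipschitz.

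Take $p=\lceil C'_\zeta n_2\rceil$ and apply a union bound over pairs from a $\zeta$-net of the sphere. For some realization, all three estimates then hold for all unit vectors, with error $O(\zeta)$. Precomposing $s$ with a matrix $I+O(\zeta)$ makes $\tau(s(v)^2)=|v|^2$ exactly. For small $\zeta$, this is a seed satisfying (5) with $k=1$.

For general $k$, let $s_i(v)$ act as $s(v)$ on the $i$th factor of $(\mathbb R^p)^{\otimes k}$, and set
$$
g(v)=k^{-1/2}\sum_{i=1}^k\gamma_i\otimes s_i(v).
$$
The $s_i(v)$ commute and the $\gamma_i$ anticommute, so $g(v)^2=k^{-1}\sum_iI\otimes s_i(v)^2$. Thus $g$ is a seed of size $(2p)^k$, and
$$
\tau(g(u)^2g(v)^2)=(1-1/k)|u|^2|v|^2+\tau(s(u)^2s(v)^2)/k.
$$
This gives (5). ∎

**Definition 4 (Clifford ensemble).** Fix one component of (2), with field $\mathbb F$, $\beta=\dim_{\mathbb R}\mathbb F$ and $q=\beta r$. Let $m\ge n_1$ be a multiple of the size of a seed $g$. Tensor $g$ with an identity matrix so that it has size $m$. For $Z\in\mathbb F^{m\times n_2}$, put
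$$
\mathcal G(Z)=\sqrt\beta\sum_{a=1}^{n_2}g(e_a)\operatorname{Re}(Ze_a)\in\mathbb R^m .
$$
Let $\Gamma_1,\Gamma_2$ be independent $m\times n_1$ matrices with i.i.d. $N(0,1/m)$ entries. Put $\Gamma=\Gamma_1$ if $\mathbb F=\mathbb R$, and $\Gamma=(\Gamma_1+\mathrm i\Gamma_2)/\sqrt2$ if $\mathbb F=\mathbb C$. The Clifford ensemble is the real linear map
$$
M(X)=\mathcal G\big(\Gamma(\Gamma^*\Gamma)^{-1/2}X\big),\qquad X\in\mathbb F^{n_1\times n_2}.
$$

Let $\mathbb V\subset\mathbb F^{n_2}$ be an $\mathbb F$-subspace of dimension $r$, regarded as a real Euclidean space of dimension $q$. The $m\times n_2$ matrices with rows in $\mathbb V$ form the real tensor product $\mathbb R^m\otimes\mathbb V$. Let $G_{\mathbb V}$ be the restriction of $\mathcal G$ to this space, and put $H_{\mathbb V}=G_{\mathbb V}^TG_{\mathbb V}$.

Let $O_1$ be the identity on $\mathbb V$. In the complex case, let $O_2$ be multiplication by $\mathrm i$. For an operator $K$ on $\mathbb R^m\otimes\mathbb V$, define the positive unital map
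$$
\mathcal E(K)=\frac1\beta\sum_{c=1}^\beta O_c^T\,(\tau\otimes\mathrm{id})(K)\,O_c .
$$

**Lemma 5 (One-sided isometry criterion).** Fix $t,x\in\mathbb R$, $L\ge1$ and $\eta\in(0,1)$, and put $\rho=n_1/m$. Suppose that, for every $\mathbb V$, the operator $Y=I+t(H_{\mathbb V}-xI)$ satisfies
$$
L^{-1}I\preceq Y\preceq LI,\qquad \mathcal E(Y^{-1})\preceq(1-\rho-2\eta)I .
$$
If $n_1\ge Cn_2$, then with probability at least $1-e^{-cn_1}$,
$$
t\big(|M(X)|^2-x\|X\|_F^2\big)\ge0\qquad\text{for all }X\text{ of rank at most }r.
$$
The constants $C,c>0$ depend only on $r,t,x,L,\eta$.

**Remark 2.** Step 1 below is in the spirit of Lehner's norm formula [18]. Step 2 uses the linearization device of [19].

*Proof.* Fix $\mathbb V$. Left multiplication by $\Gamma$ acts on $\mathbb R^{n_1}\otimes\mathbb V$ as $\widehat\Gamma=\beta^{-1/2}\sum_c\Gamma_c\otimes O_c$.

*Step 1: the free model.* Replacing the Gaussian entries by semicircular ones gives $\widehat\Gamma_{\rm free}=\Lambda+\Lambda'$, where
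$$
\Lambda=(\beta m)^{-1/2}\sum_{c\le\beta,\ a\le m,\ b\le n_1}e_ae_b^T\otimes O_c\otimes\ell_{cab},
$$
and $\Lambda'$ is the same sum with $\ell_{cab}^*$ in place of $\ell_{cab}$. The relations between creation operators give
$$
\Lambda^*(K\otimes1)\Lambda=I\otimes\mathcal E(K)\otimes1,\qquad \Lambda'\Lambda'^*=\rho I .
$$
For vectors $u,v$ and $w=u+v$, we have $\langle w,Yw\rangle\ge2\operatorname{Re}\langle w,u\rangle-\langle u,Y^{-1}u\rangle$. Subtracting $|w|^2$ yields
$$
\langle w,(Y-I)w\rangle\ge|u|^2-\langle u,Y^{-1}u\rangle-|v|^2 .
$$
Take $u=\Lambda y$ and $v=\Lambda'y$ for an arbitrary vector $y$. It follows that
$$
\widehat\Gamma_{\rm free}^*(Y-I)\widehat\Gamma_{\rm free}\succeq\big(1-(1-\rho-2\eta)-\rho\big)I=2\eta I. \tag{6}
$$

*Step 2: one subspace.* Write $Y-I=B\Sigma B$, where $B=|Y-I|^{1/2}$ and $\Sigma$ is symmetric and orthogonal. The matrix
$$
P(z)=\begin{pmatrix}zI&\widehat\Gamma^TB\\ B\widehat\Gamma&\Sigma\end{pmatrix}
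$$
is singular exactly when $z$ is an eigenvalue of $\widehat\Gamma^T(Y-I)\widehat\Gamma$. Since $\|B\widehat\Gamma_{\rm free}\|\le2\sqrt L$, block elimination and (6) give
$$
\|P_{\rm free}(z)^{-1}\|\le(1+2\sqrt L)^2/\eta=:1/c_0\qquad\text{for all }z\le\eta .
$$
We have $\mathbb E\,\widehat\Gamma^TB^2\widehat\Gamma=I\otimes\mathcal E(B^2)$ and $\mathbb E\,B\widehat\Gamma\widehat\Gamma^TB=\rho B^2$, so $\sigma(P)^2\le L$. The triangle inequality gives $v(P)^2\le2qL/m$. The size of $P$ is at most $2qm$.

Apply Lemma 3 with $u$ a small multiple of $\sqrt m$. For large $m$ and fixed $z\le\eta$, the least singular value of $P(z)$ is at least $c_0/2$, except with probability $e^{-c_1m}$.

Except with probability $2e^{-m/2}$, we also have $\|\Gamma_1\|,\|\Gamma_2\|\le3$. On this event, $\|\widehat\Gamma^T(Y-I)\widehat\Gamma\|\le18L$. The map $z\mapsto P(z)$ is 1-Lipschitz. A union bound over a grid of mesh $c_0/4$ in $[-18L,\eta]$ therefore shows that
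$$
\widehat\Gamma^T(Y-I)\widehat\Gamma\succeq\eta I \tag{7}
$$
except with probability $C_2e^{-c_2m}$.

*Step 3: all subspaces.* Put $Q(X)=t(|\mathcal G(\Gamma X)|^2-x\|\Gamma X\|_F^2)$. Then (7) says that $Q\ge\eta$ on unit matrices with rows in $\mathbb V$.

If $Z$ has rank at most $2r$, then $\operatorname{Re}Z$ has rank at most $4r$. Expanding $\operatorname{Re}Z$ in its singular vectors gives $|\mathcal G(Z)|\le9\sqrt r\|Z\|_F$. So, when $\|\Gamma_1\|,\|\Gamma_2\|\le3$, the function $Q$ is $C_3$-Lipschitz on unit matrices of rank at most $r$.

Each such matrix is $X_0V^T$, where $\|X_0\|_F=1$ and $V\in\mathbb F^{n_2\times r}$ has orthonormal columns. These $V$ have an $(\eta/C_3)$-net in operator norm with at most $e^{C_4n_2}$ elements. For $n_1\ge Cn_2$, a union bound gives (7) on the whole net with the stated probability. Then $Q\ge0$ on all matrices of rank at most $r$. Replacing $X$ by $(\Gamma^*\Gamma)^{-1/2}X$ finishes the proof. ∎

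We can now state the main results.

**Theorem 1 (Clifford ensembles).** Let $\varepsilon\in(0,1)$.

(a) For every $\delta\in(0,1)$ there is $C=C(r,\delta,\varepsilon)$ such that $n_1\ge C2^{n_2}$ implies
$$
m^*\le(1+\varepsilon)(\lambda D+J)\,n_1 .
$$

(b) For every integer $k\ge1$ and every $\delta\le\delta_0(r,k,\varepsilon)$, there is $C=C(r,k,\delta,\varepsilon)$ such that $n_1\ge Cn_2^k$ implies
$$
m^*\le(4+\varepsilon)\,\delta^{-2}\Big(D+\frac{n_3}k\Big)n_1 .
$$

**Theorem 2 (Lower bound at every rank).** Every linear map with $\delta_r\le\delta$ satisfies
$$
m\ge(1-\delta)^2\,\frac{Dn_1}{\delta^2+8r/n_2}.
$$

**Theorem 3 (Sharp lower bound at large rank).** Every linear map with $\delta_r\le\delta$ satisfies
$$
m\ge\big(1-6\delta^{2/5}-5r^{-1/2}\big)\,\frac{4rn_1n_3}{\delta^2+4r/n_2}.
$$

**Corollary 1 (Order).** There are universal constants $c,C>0$ such that, unless $r=1$ and $n_3\le2$,
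$$
c\min\{N,\delta^{-2}rn_1n_3\}\le m^*\le C\min\{N,\delta^{-2}rn_1n_3\}.
$$
For $r=1$ and $n_3\le2$, the lower bound fails for every $c>0$.

**Corollary 2 (Leading constant).** Let $\delta\to0$ with $r/n_2=o(\delta^2)$.

1. If $r\to\infty$ and $n_2/n_1\to0$, then $m^*=(4+o(1))\delta^{-2}rn_1n_3$, and the Gaussian ensemble attains this.
2. If $r,n_3$ are fixed and $n_1$ is large enough in terms of $n_2$ and $\delta$, then
$$
D-o(1)\le\delta^2m^*/n_1\le4D+o(1).
$$
The corresponding constant for any fixed i.i.d. ensemble is at least $4(D+J)$.

**Remark 3.** By Proposition 1, i.i.d. ensembles pay the oversampling factor $\lambda$ on all of $rn_1n_3=(D+J)n_1$. Theorem 1(a) removes that factor from $Jn_1$ of these dimensions, however large $n_2$ is. Since $J>n_3/2$, Theorem 1(b) already gives a strict saving for $k=2$.

**Remark 4.** Theorem 2 refines the trace argument of [7, 8, 10]. Applied to lateral slices, that argument gives $(r-1)n_3$ in place of $D$. This has the right order for $r\ge2$, but is empty for $r=1$. The count $D$ comes from treating real and complex Fourier slices differently. Theorem 3 needs more than a second moment, which loses a factor of four.

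**Remark 5.** The recovery theorem of [2] assumes $\delta_{tr}<\sqrt{(t-1)/(n_3^2+t-1)}$ for some $t>1$. By Corollary 1 at rank $tr$, every map with this property has $m\ge c\min\{N,rn_1n_3^3\}$. Thus, for long tubes and $r\ll n_2$, no ensemble meets that sufficient condition at the order of the degrees of freedom. This limits the condition, not tensor nuclear norm minimization itself; compare [4].

### Proof of Theorem 1

It suffices to construct a map with constant $\delta$ on each component of (2), and then take the direct sum. Fix one component and a subspace $\mathbb V$. Choose a real orthonormal basis $w_1,\dots,w_q$ of $\mathbb V$, made of pairs $w,\mathrm iw$ in the complex case. Put $u_l=\sqrt\beta\operatorname{Re}w_l$. Then
$$
G_{\mathbb V}=[g(u_1),\dots,g(u_q)],\qquad \sum_l|u_l|^2=q,\qquad \sum_l\langle u,u_l\rangle^2\le\beta|u|^2\quad(u\in\mathbb R^{n_2}). \tag{8}
$$
The last relation is Bessel's inequality.

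Write $H=H_{\mathbb V}$. For $w\in\mathbb V$ and $u=\sqrt\beta\operatorname{Re}w$,
$$
\langle w,(\tau\otimes\mathrm{id})(H)w\rangle=|u|^2,\qquad
\langle w,(\tau\otimes\mathrm{id})(H^2)w\rangle=\sum_l\tau\big(g(u)^2g(u_l)^2\big). \tag{9}
$$
The average of $\beta|\operatorname{Re}O_cw|^2$ over $c$ equals $|w|^2$. Hence $\mathcal E(H)=I$.

*(a)* Use the exact seed. Let $m$ be the least multiple of $2^{n_2}$ with
$$
m\ge(1+\varepsilon/2)\big(1+\lambda(q-1)\big)n_1 .
$$
If $q=1$, then $M$ preserves the norm of every rank-one matrix, because $g(v)^2=|v|^2I$.

Suppose $q\ge2$. By (8), $G_{\mathbb V}G_{\mathbb V}^T=qI$. Therefore $H=q\Pi$ for an orthogonal projection $\Pi$, and $\mathcal E(\Pi)=I/q$. Define $0<\psi<\varphi\le\pi/4$ by
$$
\sin^2\varphi=1/q,\qquad \tan\psi=\tan\varphi/\sqrt\lambda .
$$
Then $\sin^2\psi=1/(1+\lambda(q-1))$, so $\rho\le\sin^2\psi/(1+\varepsilon/2)$. For $\theta=\varphi\pm\psi\in(0,\pi/2)$, put
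$$
Y=\frac1{\cos\psi}\Big(\frac{\sin\varphi}{\sin\theta}\,\Pi+\frac{\cos\varphi}{\cos\theta}\,(I-\Pi)\Big).
$$
This operator is positive definite. Since $\sin\theta\sin\varphi+\cos\theta\cos\varphi=\cos\psi$, we have
$$
\mathcal E(Y^{-1})=\cos^2\psi\;I,\qquad
Y-I=\frac{\sin(\varphi-\theta)}{q\cos\psi\sin\theta\cos\theta}\,\big(H-q\sin^2\theta\;I\big).
$$
So Lemma 5 applies for both values of $\theta$, with coefficients $t$ of opposite signs. With positive probability,
$$
\sqrt q\,\sin(\varphi-\psi)\|X\|_F\le|M(X)|\le\sqrt q\,\sin(\varphi+\psi)\|X\|_F
$$
for all $X$ of rank at most $r$. The ratio of the two bounds is
$$
\frac{\tan\varphi+\tan\psi}{\tan\varphi-\tan\psi}=\frac{\sqrt\lambda+1}{\sqrt\lambda-1}.
$$
By (4), a multiple of $M$ has constant $\delta$. When $2^{n_2}\le\varepsilon n_1/2$, we have $m\le(1+\varepsilon)(1+\lambda(q-1))n_1$. Summing over the components with (3) proves (a).

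*(b)* Use the seed satisfying (5), with $\xi<1/4$ chosen below. Put $B=H-I$. By (5), (8) and (9),
$$
\|B\|\le9q,\qquad \mathcal E(B)=0,\qquad \mathcal E(B^2)\preceq\nu I,\quad\text{where }\nu=q-1+\frac\beta k+\xi q .
$$
Let $s=\delta/(2\nu)\le k\delta/2$, and put
$$
Y_\pm=\frac{I\pm sB}{1-s\delta}=I+\frac{s}{1-s\delta}\,(\delta I\pm B).
$$
For small $\delta$, we have $\frac14I\preceq Y_\pm\preceq4I$ and
$$
(I\pm sB)^{-1}\preceq I\mp sB+\frac{s^2B^2}{1-9qs}.
$$
Consequently, for $\delta$ small in terms of $r,k,\xi$,
$$
\mathcal E(Y_\pm^{-1})\preceq\Big(1-s\delta+\frac{s^2\nu}{1-9qs}\Big)I\preceq\Big(1-(1-\xi)\frac{\delta^2}{4\nu}\Big)I .
$$
If $m\ge4\nu n_1/((1-2\xi)\delta^2)$, then Lemma 5 applies to both operators. It shows that $M$ has constant $\delta$ with positive probability.

For $n_1\ge Cn_2^k$, the seed has size at most $n_1$. Rounding $m$ up to a multiple of that size therefore costs at most $n_1$. The total over all components is at most
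$$
\frac{4n_1}{(1-2\xi)\delta^2}\Big(D+\frac{n_3}k+\xi rn_3\Big)+Jn_1 .
$$
Since $J\le n_3\le k(D+n_3/k)$, choosing first $\xi$ and then $\delta_0$ small proves (b). ∎

### Proof of Theorem 2

Put $h=\lfloor n_2/r\rfloor\ge n_2/(2r)$ and $n=rh$. Restrict $\mathfrak M$ to the first $n$ lateral slices, and let $A=\mathfrak M^T\mathfrak M$. In the coordinates (2), regard $A$ as a real matrix with blocks $A_{ja,j'b}$, where $j,j'$ index components and $a,b\le n$ index columns. Write $A_{jj'}$ for the full block between two components.

Choose a uniformly random partition of $\{1,\dots,n\}$ into sets $S_1,\dots,S_r$ of size $h$. Independently, choose independent uniform unimodular scalars $\omega_{ja}\in\mathbb F_j$. For vectors $x_{jl}\in\mathbb F_j^{n_1}$ with $l\le r$, let $Ux$ be the tensor whose $(j,a)$ column is $h^{-1/2}\omega_{ja}x_{jl}$ for $a\in S_l$.

The map $U$ is an isometry, and its range consists of tensors of tubal rank at most $r$. So $F=U^T(A-I)U$ has $\|F\|\le\delta$. In particular, for each $j$,
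$$
\sum_{l,j',l'}\|F_{jl,j'l'}\|_F^2\le\delta^2q_jn_1 . \tag{10}
$$
If $(j,l)\ne(j',l')$, the scalars on the two sides of the block are independent and centered. Hence
$$
\mathbb E_\omega\|F_{jl,j'l'}\|_F^2=h^{-2}\sum_{a\in S_l,\ b\in S_{l'}}\|A_{ja,j'b}\|_F^2 . \tag{11}
$$

For a real linear operator $K$ on a complex space, let $K^\flat=(K+O^TKO)/2$ be its complex linear part, where $O$ is multiplication by $\mathrm i$. The map $K\mapsto K^\flat$ is an orthogonal projection for the Frobenius inner product. On real components, put $K^\flat=0$.

On a complex component, the terms of $F_{jl,jl}^\flat$ with $a\ne b$ are $h^{-1}\overline{\omega_{ja}}\,\omega_{jb}A_{ja,jb}^\flat$. They are orthogonal in mean square to each other and to the terms with $a=b$. So for every component,
$$
\mathbb E_\omega\|F_{jl,jl}\|_F^2\ge h^{-2}\sum_{a\ne b\in S_l}\|A^\flat_{ja,jb}\|_F^2 . \tag{12}
$$
Moreover, $A_{jj}\succeq0$. On a complex component this implies
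$$
\|A_{jj}^\flat\|_F^2=\tfrac12\|A_{jj}\|_F^2+\tfrac12\operatorname{tr}(A_{jj}O^TA_{jj}O)\ge\tfrac12\|A_{jj}\|_F^2 . \tag{13}
$$

Two distinct columns lie in the same part with probability at most $1/r$. Put $c_j=1-1/q_j$. Averaging (11) and (12) over the partition, and then using (13), gives
$$
\begin{aligned}
h^2\,\mathbb E\sum_{l,l'}\|F_{jl,jl'}\|_F^2
&\ge\Big(1-\frac1r\Big)\|A_{jj}\|_F^2+\frac1r\|A_{jj}^\flat\|_F^2-\sum_a\|A_{ja,ja}\|_F^2\\
&\ge c_j\|A_{jj}\|_F^2-4hq_jn_1 .
\end{aligned}
$$
The last step also uses $\|A_{ja,ja}\|\le2$. Add the blocks with $j'\ne j$ from (11), and use (10) and $c_{j'}\le1$. We obtain
$$
\sum_{j'}c_{j'}\|A_{jj'}\|_F^2\le(\delta^2h^2+4h)\,q_jn_1 .
$$
Let $W$ act as $c_j$ on component $j$. Multiply the last inequality by $c_j$ and sum over $j$. Since $\sum_jc_jq_j=D$,
$$
\|W^{1/2}AW^{1/2}\|_F^2\le(\delta^2h^2+4h)\,Dn_1 .
$$
The matrix on the left is positive semidefinite, has rank at most $m$, and has trace at least $(1-\delta)hDn_1$. Its squared Frobenius norm is therefore at least $(1-\delta)^2h^2D^2n_1^2/m$. Thus $m\ge(1-\delta)^2Dn_1/(\delta^2+4/h)$, which proves the theorem. ∎

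### Proof of Theorem 3

We add lateral slices one at a time and follow the Schur complements. Their averages serve as weights that compensate for any irregularity of the map.

Write $n=n_2$ and $d=n_1n_3$. We may assume $m<N$, $r>25$ and $\delta^{2/5}<1/6$, since otherwise the claim is trivial. Put $\Delta=\mathfrak M^T\mathfrak M-I$, divided into $d\times d$ blocks according to lateral slices. Then $\|\Delta_{SS}\|\le\delta$ for every set $S$ of at most $r$ slices.

A random $r$-set $S$ includes any given block in $\Delta_{SS}$ with probability at least $r(r-1)/n^2$. Since $\|\Delta_{SS}\|_F^2\le rd\delta^2$, we get
$$
\|\Delta\|_F^2\le\frac{n^2d\,\delta^2}{r-1}. \tag{14}
$$

*Step 1: Schur complements.* Let $L=\delta^{-2/5}$ and $z=\delta\sqrt{L/(L-1)}$. For $|S|\le r$, put
$$
R_S=\tfrac12(zI-\Delta_{SS})^{-1}+\tfrac12(zI+\Delta_{SS})^{-1}=z(z^2I-\Delta_{SS}^2)^{-1}.
$$
Then $0\prec R_S\preceq(L/z)I$. For $|S|\le r-1$ and $a\notin S$, put
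$$
C_{a|S}=zI-\Delta_{aS}R_S\Delta_{Sa}.
$$
This is the average of the Schur complements, onto block $a$, of the two positive definite matrices $zI\pm\Delta_{S\cup a,S\cup a}$. Convexity of inversion gives
$$
(R_{S\cup a})_{aa}\succeq C_{a|S}^{-1},\qquad\text{and hence}\qquad (z/L)I\preceq C_{a|S}\preceq zI . \tag{15}
$$
The quadratic form of a Schur complement is a minimum over the eliminated coordinates. So $C_{a|S}$ decreases as $S$ grows.

For $0\le s\le r-1$, let $C_s$ be the block diagonal $N\times N$ matrix whose $a$th block is the average of $C_{a|S}$ over all $s$-sets $S$ avoiding $a$. Then
$$
zI=C_0\succeq C_1\succeq\dots\succeq C_{r-1}\succeq(z/L)I .
$$
Fix $1\le s\le r-1$ and write $C=C_{s-1}$. Since $x(z-x)\le z^2/4$ and $C\preceq zI$,
$$
\operatorname{tr}\big[C(zI-C_s)\big]\le\frac{Nz^2}4+z\operatorname{tr}(C_{s-1}-C_s). \tag{16}
$$
Now let $S$ be a uniformly random $s$-subset of all $n$ slices. The definition of $C_s$ gives
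$$
\begin{aligned}
\operatorname{tr}\big[C(zI-C_s)\big]
&=\frac n{n-s}\,\mathbb E\sum_{a\notin S}\operatorname{tr}\big[R_S\Delta_{Sa}C_{aa}\Delta_{aS}\big]\\
&\ge\mathbb E\operatorname{tr}\big[R_S(\Delta C\Delta)_{SS}\big]-sdL\delta^2 .
\end{aligned} \tag{17}
$$
Here we dropped the factor $n/(n-s)$ from a nonnegative quantity. We then added the terms with $a\in S$, whose sum is $\operatorname{tr}[R_S\Delta_{SS}C_{SS}\Delta_{SS}]\le sdL\delta^2$.

*Step 2: truncation.* Put $T=N/m>1$ and $X=C^{-1/2}\Delta C^{1/2}$, so that $\Delta C\Delta=C^{1/2}XX^TC^{1/2}$. Define the even convex function
$$
f(x)=\begin{cases}x^2,&|x|\le T,\\ 2T|x|-T^2,&|x|>T,\end{cases}
$$
and put $\Xi=f\big((XX^T)^{1/2}\big)$. Then $0\preceq\Xi\preceq XX^T$. We have $f(x)\le2T|x|$, and $C$ has condition number at most $L$. So (14) gives
$$
\|\Xi\|_F\le2T\sqrt L\,\|\Delta\|_F\le2T\sqrt L\;n\delta\sqrt{d/s}. \tag{18}
$$

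The matrix $X$ has the same eigenvalues as $\Delta$. At least $N-m$ of them equal $-1$. Since $\operatorname{tr}\Delta\ge-\delta N$, the remaining $m$ have mean at least $T-1-\delta T$. Weyl's majorant theorem and Jensen's inequality give
$$
\operatorname{tr}\Xi\ge(N-m)+m(T-1-\delta T)_+^2\ge N(T-1-2\delta T). \tag{19}
$$
The last step uses $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$.

*Step 3: diagonal and off-diagonal blocks.* Put $K_S=C_{SS}^{1/2}R_SC_{SS}^{1/2}$, so that $0\preceq K_S\preceq LI$. Then
$$
\operatorname{tr}\big[R_S(\Delta C\Delta)_{SS}\big]\ge\operatorname{tr}\big[K_S\Xi_{SS}\big].
$$
Given $b\in S$, the set $S\setminus b$ is a uniform $(s-1)$-set avoiding $b$. By (15) and convexity of inversion,
$$
\mathbb E\big[(R_S)_{bb}\mid b\in S\big]\succeq C_{bb}^{-1},\qquad\text{that is,}\qquad \mathbb E\big[(K_S)_{bb}\mid b\in S\big]\succeq I .
$$
Since $\Xi_{bb}\succeq0$, the diagonal blocks contribute at least $(s/n)\operatorname{tr}\Xi$ to $\mathbb E\operatorname{tr}[K_S\Xi_{SS}]$.

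Each off-diagonal block is selected with probability at most $(s/n)^2$. By Cauchy–Schwarz and (18), the off-diagonal blocks contribute at most
$$
L\sqrt{sd}\cdot\frac sn\|\Xi\|_F\le2sd\,T\delta L^{3/2}
$$
in absolute value. Combining these estimates with (17) and (19) yields
$$
\operatorname{tr}\big[C(zI-C_s)\big]\ge sd\big(T-1-2\delta T-2\delta L^{3/2}T-L\delta^2\big)\ge sd\,\Theta, \tag{20}
$$
where $\Theta=(1-5\delta^{2/5})T-1$.

*Step 4: averaging over $s$.* Let $h=\lceil2\sqrt r\rceil<r$. Average (16) and (20) over $r-h\le s\le r-1$. The last term of (16) telescopes, and $\operatorname{tr}C_s\le Nz$. Thus
$$
(r-h)\,d\,\Theta\le Nz^2\Big(\frac14+\frac1h\Big).
$$
This also holds trivially when $\Theta\le0$. Equivalently, $\kappa\Theta\le n\delta^2/(4r)$, where
$$
\kappa=\frac{(1-h/r)(1-\delta^{2/5})}{1+4/h},\qquad 1-\delta^{2/5}-5r^{-1/2}\le\kappa\le1 .
$$
It follows that
$$
\big(1-6\delta^{2/5}-5r^{-1/2}\big)\frac Nm\le\kappa(1-5\delta^{2/5})T\le1+\frac{n\delta^2}{4r}.
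$$
Rearranging proves the theorem. ∎

### Proofs of the corollaries

The upper bound in Corollary 1 follows from (1) and the identity map. If $r\ge2$ or $n_3\ge3$, then $D\ge rn_3/4$. The lower bound then follows from Theorem 2 for $\delta\le1/2$, and from $m^*\ge rn_1n_3$ for $\delta>1/2$.

If $r=1$ and $n_3\le2$, then $D=0$ and $J=n_3$. Take $n_2\ge\delta^{-2}$ and $n_1$ large. Theorem 1(a) gives $m^*\le2n_1n_3$, while the minimum in Corollary 1 equals $\delta^{-2}n_1n_3$. Now let $\delta\to0$.

Part 1 of Corollary 2 combines Theorem 3 with part 1 of Proposition 1. Part 2 combines Theorems 1(a) and 2 with part 2 of Proposition 1. Both use $\lambda\delta^2\to4$. ∎

## 5 Numerical illustration

The table gives the ratio $(\lambda D+J)/(\lambda rn_3)$ between the count in Theorem 1(a) and the i.i.d. count in Proposition 1. The entries are evaluations of the proved asymptotic formulas, not simulations.

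| $r$ | $n_3$ | $J$ | $D$ | $\delta=0.6$ ($\lambda=9$) | $\delta=0.28$ ($\lambda=49$) | $\delta\to0$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 0 | 0.111 | 0.020 | 0 |
| 2 | 1 | 1 | 1 | 0.556 | 0.510 | 0.500 |
| 1 | 3 | 2 | 1 | 0.407 | 0.347 | 0.333 |
| 1 | 5 | 3 | 2 | 0.467 | 0.412 | 0.400 |
| 2 | 5 | 3 | 7 | 0.733 | 0.706 | 0.700 |
| 5 | 3 | 2 | 13 | 0.881 | 0.869 | 0.867 |

The first row is the classical case of Hurwitz and Radon. For long tubes and small $\delta$, the ratio tends to $1-1/(2r)$. By Corollary 2, the relative saving of any construction must vanish in the regime considered there as $r$ grows.

## 6 Conclusion and future work

The sub-Gaussian bound (1), capped at $N$, has the best possible order among all linear maps, except at tubal rank one with $n_3\le2$. For tall slices and small distortion, the Gaussian leading constant is optimal when the rank grows. At every fixed rank, Clifford ensembles improve on it once the slices are tall enough.

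Three questions remain open. At fixed rank, we have located the leading constant only between $D$ and $4D$. For square slices, Theorems 2 and 3 apply but the construction does not, and the leading constant is undetermined. Finally, we do not know whether $4/\delta^2$ in Theorem 3 can be replaced by $\lambda$, with an error that vanishes at fixed $\delta$ as $r$ and $n_2/r$ grow.
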